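# Topologies That Force Convergence in Transmission-Constrained Multiagent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which interaction topologies make a multiagent system converge regardless of the weights and the monotone transmission constraints on its links. The constraint functions are of class $C^2$. Between distinct agents their derivatives do not vanish and have the same sign on opposite links. Self-loops are allowed, and no sector or slope bound is imposed. We prove that a strongly connected topology forces every bounded solution to converge to an equilibrium if and only if it is a bidirectional tree in which any two vertices of degree at least three are adjacent. On every other strongly connected topology, some smooth, bounded, increasing constraints produce a nonconstant periodic solution. The smallest tree that oscillates has seven agents. A tree with twelve agents oscillates without any self-loop.

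## I. Introduction

In a multiagent system (MAS), the value that an agent receives often differs from the state of the sender. Wang and Su [1] model this by placing a separate *transmission constraint function* on every link, which includes interval consensus [2] as a special case. They obtain consensus, or a unique attracting equilibrium, by confining these functions to suitable sectors. Their conditions work on every strongly connected graph, and they restrict how much a link may amplify.

We ask the opposite question. Suppose that the designer chooses the graph, but knows only that the links are monotone. The system may then have many equilibria. *Which graphs guarantee that it still comes to rest?*

Partial answers are known. Couthures et al. [3] study synchronization on undirected graphs when all links share one monotone function. If the distortion depends only on the sender, the energy of Cohen and Grossberg [4] excludes oscillation for symmetric weights, and Fiedler and Gedeon [5] extend such results to nonsymmetric weights on trees. These energies rely on each agent sending the same signal to all its neighbors.

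For link-dependent nonlinearities, the closest result is Smillie's theorem [6]: bounded solutions of smooth, strongly cooperative tridiagonal systems converge. Fiedler and Gedeon [7] constructed a Lyapunov function for these systems, and the hypotheses were weakened in [8], [9]. These works allow nonadditive interactions, but their graph is a path. On general graphs, Hirsch's theory of cooperative systems [10] concerns almost all solutions rather than all of them.

On a tree with increasing constraints, the Jacobian has real eigenvalues everywhere, so Hopf bifurcation is impossible. One might therefore expect every tree to force convergence. This is false. For $C^2$ monotone constraints as specified in Assumption 2, our contributions are the following.

1. We prove that every bounded solution converges to a single equilibrium on each *double spider*, that is, each tree whose vertices of degree at least three are pairwise adjacent. The equilibria need not be isolated. For additive interactions, this extends the conclusion of [6] beyond paths.
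2. We construct periodic solutions on every other strongly connected topology, using increasing constraints and self-loops. Thus, when self-loops are allowed, double spiders are exactly the topologies that force convergence.
3. We give a family of trees, starting at twelve agents, that oscillate without self-loops.

Section II formulates the problem, and Section III states the results. Section IV gives examples, and Section V concludes. The proofs of the theorems are in the appendices.

## II. Preliminaries

### A. Graph Theory

A *topology* $\mathcal G$ is a directed graph without self-loops on $\mathbf N=\{1,\dots,n\}$, where $n\ge2$. We call $\mathcal G$ a *tree* if every link has its reverse and the resulting undirected graph is a tree. Degrees and adjacency, written $i\sim j$, then refer to that undirected graph. A *branch* at a vertex $v$ is a component of $\mathcal G-v$.

**Definition 1.** A tree is a *double spider* if any two of its vertices of degree at least three are adjacent.

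Equivalently, some edge $\{p,q\}$ contains all vertices of degree at least three. The other vertices then form paths, called *legs*, each attached by one end to $p$ or to $q$. Paths and stars are double spiders.

### B. Problem Statement

A *network on* $\mathcal G$ is the system of [1],

$$
\dot x_i=u_i=\sum_{j=1}^n a_{ij}\big[f_{ji}(x_j)-x_i\big],\qquad i\in\mathbf N. \tag{1}
$$

For $j\ne i$, we have $a_{ij}>0$ if $\mathcal G$ has a link from $j$ to $i$, and $a_{ij}=0$ otherwise. The function $f_{ji}:\mathbb R\to\mathbb R$ is the constraint on that link. The weights $a_{ii}\ge0$ are arbitrary, and agent $i$ has a *self-loop* if $a_{ii}>0$.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** All constraints are of class $C^2$. On each link of $\mathcal G$, the derivative $f_{ji}'$ never vanishes. If the reverse link is present, then $f_{ji}'$ and $f_{ij}'$ have the same sign.

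**Definition 2.** $\mathcal G$ *forces convergence* if, in every network on $\mathcal G$ satisfying Assumption 2, every solution that is bounded on $[0,\infty)$ converges to an equilibrium.

The problem is to find all topologies that satisfy Assumption 1 and force convergence.

### C. Motivating Examples

Attenuation, amplification, sensor offsets and smooth saturation all satisfy Assumption 2, whatever their gains. Mutually antagonistic links do too. A self-loop describes an agent that also feeds back a distorted reading of its own state.

The difficulty comes from giving each link its own function. To see this, let $\mathcal G$ be a tree and suppose that $f_{ji}=f_j$ for all $i\sim j$, with $f_j'>0$. Choose $d_i>0$ with $d_ia_{ij}=d_ja_{ji}$. The form $\sum_i d_if_i'(x_i)u_i(x)\,dx_i$ is then closed, and its potential increases strictly along nonconstant solutions. This is the mechanism of [4], [5]. Hence constraints that depend only on the sender cannot produce periodic motion on any tree.

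### D. Notations and Some Definitions

We write (1) as

$$
\dot x_i=F_i(x)=s_i(x_i)+\sum_{j\ne i}g_{ij}(x_j), \tag{2}
$$

where $g_{ij}=a_{ij}f_{ji}$ and $s_i(x_i)=a_{ii}f_{ii}(x_i)-\big(\sum_ja_{ij}\big)x_i$. Let $J=DF$. For $B\subset\mathbf N$, the symbols $x_B$ and $J_B$ denote the corresponding subvector and principal submatrix. The coordinate vectors are $\mathbf e_i$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

Smooth means $C^\infty$. A constraint is *saturating* if it is smooth and bounded and its derivative is positive everywhere.

## III. Main Results

### A. Double Spiders: Convergence

The first theorem needs no relation between the functions on different edges.

**Theorem 1.** *Let $\mathcal G$ be a double spider, and let Assumption 2 hold. Then every bounded solution of (1) converges to an equilibrium and satisfies $\int_0^\infty\|u(t)\|^2dt<\infty$.*

**Corollary 1.** *Under the hypotheses of Theorem 1, if all constraints map a compact interval $I$ into itself, then every solution starting in $I^n$ converges. If all constraints are bounded, then every solution converges.*

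Indeed, the vector field does not point outward on any face of $I^n$, so $I^n$ is positively invariant. For bounded constraints, $I$ can be taken arbitrarily large.

**Remark 1.** The interval condition is the one that gives the existence of an equilibrium in [1, Theorem 3]. On a double spider with Assumption 2, it also gives convergence.

### B. Other Topologies: Oscillation

The next theorem shows that no other topology has this property.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\mathcal G$ is not a double spider. Then some network on $\mathcal G$ with saturating constraints, possibly with self-loops, has a nonconstant periodic solution.*

Theorems 1 and 2 together solve the problem.

**Theorem 3.** *Under Assumption 1, and with self-loops allowed, the following are equivalent:*

1. *$\mathcal G$ forces convergence;*
2. *no network on $\mathcal G$ with saturating constraints has a nonconstant periodic solution;*
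3. *$\mathcal G$ is a double spider.*

**Remark 2.** Networks with increasing constraints are cooperative, so their periodic orbits are not attracting [10]. Theorem 3 identifies the topologies on which no bounded solution is exceptional.

### C. Networks Without Self-Loops

Oscillation on trees does not depend on self-loops. If $p$ and $q$ are nonadjacent vertices of a tree, then exactly one component of $\mathcal G-\{p,q\}$ is adjacent to both. Call it the *middle component*.

**Theorem 4.** *Let $p$ and $q$ be nonadjacent vertices of a tree $\mathcal G$. Suppose that the middle component, two other components adjacent to $p$, and two other components adjacent to $q$ each have at least two vertices. Then some network on $\mathcal G$ with saturating constraints and no self-loops has a nonconstant periodic solution.*

**Remark 3.** If self-loops are forbidden in Definition 2, being a double spider is still sufficient. Under Assumption 1, being a tree is still necessary (Appendix B, Step 1), and by Theorem 4 it is not sufficient. We do not decide this restricted problem for the trees covered by neither Theorem 1 nor Theorem 4.

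## IV. Examples

**Example 1.** Take two adjacent hubs with two leaves each and no self-loops. Choose any positive weights, and let $f_{ji}(x)=\tanh(k_{ji}x)$ with arbitrary $k_{ji}>1$. For small $\varepsilon>0$, all constraints map $[\varepsilon,1]$ and $[-1,-\varepsilon]$ into themselves. So there are a positive and a negative equilibrium besides the origin, and the uniqueness theorems of [1] cannot apply. By Corollary 1, every solution converges.

**Example 2.** Relay agents can be inserted on the four outer edges of Example 1 in any number, and the topology still forces convergence. A single relay on the central edge destroys this property. It gives the tree $\mathcal T$:

```
1           3
 \         /
  6 - 5 - 7
 /         \
2           4
```

Two nonadjacent vertices of degree at least three require seven vertices, so $\mathcal T$ is the smallest tree that does not force convergence.

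**Example 3.** Attach one new leaf to each of the vertices $1,\dots,5$ of $\mathcal T$. By Theorem 4, this twelve-agent tree can oscillate without self-loops.

## V. Conclusion

For the monotone $C^2$ constraints of Assumption 2, with self-loops allowed, the strongly connected topologies that force convergence are exactly the double spiders. The failure on other trees is caused by the dependence of the constraints on the links. Nonsmooth constraints and the complete classification without self-loops remain to be studied.

## Appendix A. Proof of Theorem 1

Fix a bounded solution $x(t)$. Since $\mathcal G$ is a tree, there are signs $\sigma_i$ with $\sigma_i\sigma_j=\operatorname{sign}g_{ij}'$ on every edge. After replacing $x_i$ by $\sigma_ix_i$, we may assume that $g_{ij}'>0$ in (2) for all $i\sim j$. After modifying these functions away from the solution, we may also assume that they are $C^2$ diffeomorphisms of $\mathbb R$. Let $\{p,q\}$ be an edge containing all vertices of degree at least three.

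### A. Technical lemmas

**Lemma 1.** *There are a $C^1$ function $W$ and continuous functions $m_i>0$ on $\mathbb R^n$ such that $\partial W/\partial x_i=m_iF_i$ for all $i$.*

*Proof.* Consider a leg attached to $p$. Number its vertices $1,\dots,r$ outward, and give $p$ the number $0$. We construct $C^1$ functions $E_k(x_{k-1},x_k)$, $1\le k\le r$, such that $Z_k=\partial_2E_k$ has a continuous positive derivative $\partial_1Z_k$. Start with

$$
E_1(x_0,x_1)=g_{qp}(x_0)\,g_{01}(x_1).
$$

Given $E_k$, define

$$
Y_k(x_k,x_{k+1})=g_{k,k-1}^{-1}\big(-s_k(x_k)-g_{k,k+1}(x_{k+1})\big),
$$

$$
E_{k+1}(x_k,x_{k+1})=-\int_0^{x_k}Z_k\big(Y_k(\xi,x_{k+1}),\xi\big)\,d\xi .
$$

For $k=r$, omit $x_{k+1}$ and $g_{k,k+1}$. Differentiation under the integral shows that $E_{k+1}$ is $C^1$. For $k<r$ it also gives $\partial_1Z_{k+1}=-(\partial_1Z_k)(\partial_2Y_k)$. This is continuous and positive because $\partial_2Y_k<0$, so the induction continues.

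For $1\le k\le r$ we have

$$
\frac{\partial(E_k+E_{k+1})}{\partial x_k}=Z_k(x_{k-1},x_k)-Z_k(Y_k,x_k),
\qquad
F_k=g_{k,k-1}(x_{k-1})-g_{k,k-1}(Y_k).
$$

Each expression is $x_{k-1}-Y_k$ times a positive continuous function. Hence the first equals $m_kF_k$ with $m_k$ positive and continuous.

Treat the legs at $q$ in the same way, with $p$ and $q$ exchanged, and put

$$
W=g_{qp}(x_p)g_{pq}(x_q)+\int_0^{x_p}g_{qp}'s_p+\int_0^{x_q}g_{pq}'s_q+\sum_{\text{legs}}\ \sum_{k=1}^{r+1}E_k .
$$

The identity holds on the legs by the calculation above. At the two remaining vertices, $\partial W/\partial x_p=g_{qp}'(x_p)F_p$ and $\partial W/\partial x_q=g_{pq}'(x_q)F_q$. ∎

By Lemma 1, $\dot W=\sum_im_i\dot x_i^2$. Since $x$ and $\ddot x$ are bounded, it follows that

$$
\int_0^\infty\|\dot x\|^2dt<\infty,\qquad \dot x(t)\to0. \tag{3}
$$

It remains to exclude slow drift along a continuum of equilibria.

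Call a compact set $\Gamma$ with more than one point a *trace* if it is a Hausdorff limit of arcs $x(I_k)$, where the $I_k$ are compact intervals with $\min I_k\to\infty$. A trace is connected, and it consists of equilibria by (3). Its projection on coordinate $i$ is an interval, denoted by $\Gamma_i$.

Traces can be *shrunk*. Let $I$ be a nondegenerate compact interval in the interior of $\Gamma_i$. For large $k$, choose a subinterval of $I_k$ that $x_i(\cdot)$ maps onto $I$. A subsequential limit of the corresponding arcs is a trace $\Gamma'\subset\Gamma$ with $\Gamma_i'=I$.

Suppose that $x(t)$ does not converge. Then a trace exists by compactness. Choose one for which the set $S$ of nonconstant coordinates has the fewest elements. Shrinking does not change $S$.

A branch $B$ at $v\in S$ is *slaved* if, on $\Gamma$, the vector $x_B$ is a $C^2$ function of $x_v$ and $J_B$ is invertible. This property survives shrinking.

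**Lemma 2.** *Let $B$ be a branch at $v\in S$. Suppose that either*

1. *$B$ is a path attached to $v$ by one end; or*
2. *the neighbor $w\in B$ of $v$ lies in $S$, and all branches at $w$ contained in $B$ are slaved.*

*Then $B$ is slaved after shrinking $\Gamma$.*

*Proof.* In case 1, let $w$ be the far end of the path. In both cases there are $C^2$ functions $\Phi_j$ with

$$
x_j=\Phi_j(x_w)\quad\text{on }\Gamma,\qquad j\in B\cup\{v\}.
$$

In case 1, they are obtained by solving the equations $F_i=0$, $i\in B$, one after another, starting at $w$. In case 2, solve $F_w=0$ for $x_v$. Since $v\in S$, the interval $\Gamma_w$ is nondegenerate and $\Phi_v$ is not constant on it.

The same elimination shows that the linear equations $\sum_jJ_{ij}z_j=0$, $i\in B$, determine $(z_j)_{j\in B\cup\{v\}}$ from $z_w$. The vector $(\Phi_j'(x_w))_j$ solves them. So every solution has $z_j=\Phi_j'(x_w)z_w$.

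Shrink $\Gamma$ so that $\Phi_v'\ne0$ on $\Gamma_w$. Then $x_w$, and hence $x_B$, is a $C^2$ function of $x_v$. Moreover, $z_v=0$ forces $z_B=0$, so $J_B$ is invertible. ∎

**Lemma 3.** *Let $r\in S$. Let $C$ be either the whole tree, or the branch containing $r$ at a neighbor $b\notin S$ of $r$. In the first case put $\eta=0$. In the second put $\eta=x_b-\beta$, where $\Gamma_b=\{\beta\}$. Suppose that all branches at $r$ contained in $C$ are slaved.*

*Then there is a $C^1$ function $\Xi_r$, defined where $x_r\in\Gamma_r$, whose restriction to $\Gamma$ is a strictly increasing function of $x_r$, and*

$$
\frac{d}{dt}\Xi_r(x(t))=\eta+O(\|\dot x\|^2) \tag{4}
$$

*uniformly when $x_r(t)\in\Gamma_r$ and $x(t)$ is close enough to $\Gamma$.*

*Proof.* On $\Gamma$ we have $x_C=\gamma(x_r)$, with $\gamma$ of class $C^2$ and $\gamma_r(\xi)=\xi$. Put $\xi=x_r$ and $z=x_C-\gamma(\xi)$, so that $z_r=0$. Put $\zeta=0$ in the first case and $\zeta=g_{rb}(x_b)-g_{rb}(\beta)$ in the second. With $J_C$ evaluated at $\gamma(\xi)$, Taylor's formula gives

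$$
\dot x_C=J_Cz+\zeta\,\mathbf e_r+O(\|z\|^2). \tag{5}
$$

The matrix $J_{C\setminus\{r\}}$ is block diagonal with invertible blocks. For small $z$, the rows other than $r$ therefore give $\|z\|=O(\|\dot x\|)$. Row $r$ then gives $\zeta=O(\|\dot x\|)$, and hence $\eta=O(\|\dot x\|)$.

Put $d_r=1$ in the first case and $d_r=1/g_{rb}'(\beta)$ in the second. Since $C$ is a tree, the relations $d_iJ_{ij}=d_jJ_{ji}$ determine positive $C^1$ functions $d_i(\xi)$, $i\in C$. Let $\ell_i=d_i\gamma_i'$. From $J_C\gamma'=0$ we get $\ell^TJ_C=0$. Also $\ell^T\gamma'>0$. Define

$$
\Xi_r=\int^{\xi}\ell^T\gamma'+\ell(\xi)^Tz .
$$

On $\Gamma$ we have $z=0$, so $\Xi_r$ is strictly increasing in $\xi$ there. By (5),

$$
\dot\Xi_r=\ell^T\dot x_C+\dot\xi\,(\ell')^Tz=d_r\zeta+O(\|\dot x\|^2).
$$

Finally $d_r\zeta=\eta+O(\eta^2)$, which gives (4). ∎

### B. Proof of Theorem 1

The integral bound is in (3). Suppose that $x(t)$ does not converge, and take $\Gamma$ and $S$ as above.

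**Case 1: $p,q\in S$.** Apply Lemma 2 to all legs, and then to the branch at $p$ containing $q$. Now every branch at $p$ is slaved, so Lemma 3 applies to the whole tree with $r=p$.

Shrink to a trace $\Gamma'$ with $\Gamma_p'$ in the interior of $\Gamma_p$. For large $k$, equation (4) holds with $\eta=0$ throughout the $k$th interval defining $\Gamma'$. By (3), the oscillation of $\Xi_p$ on these intervals tends to zero. So $\Xi_p$, and hence $x_p$, is constant on $\Gamma'$. This contradicts $p\in S$.

**Case 2: $p\notin S$ or $q\notin S$.** We claim that some $b\in\{p,q\}\setminus S$ has a neighbor in $S$. Otherwise $p$, $q$ and all their neighbors would be constant on $\Gamma$. The equilibrium equations would then make every leg constant, vertex by vertex, and $S$ would be empty.

Let $S_b$ be the set of neighbors of $b$ in $S$. For $r\in S_b$, every branch at $r$ that avoids $b$ is a path attached by one end. By Lemma 2, we may assume that all these branches are slaved. Lemma 3 then gives functions $\Xi_r$, $r\in S_b$, all with the same $\eta$.

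Shrink successively to a trace $\Gamma'$ with $\Gamma_r'$ in the interior of $\Gamma_r$ for every $r\in S_b$. Subtracting two instances of (4) and using (3), we find that $\Xi_r-\Xi_{r'}$ is constant on $\Gamma'$ for all $r,r'\in S_b$. Thus, between two points of $\Gamma'$ at which one coordinate in $S_b$ increases strictly, all coordinates in $S_b$ increase strictly. The coordinate $x_b$ and the other neighbors of $b$ stay constant. So $F_b$ increases strictly, although it vanishes at both points. This contradiction completes the proof. ∎

**Remark 4.** The recursion along a leg in Lemma 1 follows the idea of [7], and the central product term is that of [4]. The use of regular arcs of equilibria, and of coordinates that must drift together, is inspired by Pego [11] and Park and Pego [12], who treat a gradient system with a conservation law.

## Appendix B. Proofs of Theorems 2 and 4

On trees, we first design the periodic signals and then find constraints for which they solve the system exactly.

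### A. Technical lemmas

**Lemma 4.** *Let $\mathcal G$ be strongly connected. Consider a smooth system (2) on a compact box, with $g_{ij}'>0$ on the links of $\mathcal G$ and $g_{ij}=0$ otherwise. On that box it coincides with a network on $\mathcal G$ with saturating constraints. Agent $i$ needs no self-loop if $s_i(x)=-\alpha_ix$ with $\alpha_i>0$.*

*Proof.* Let $d_i\ge1$ be the in-degree of $i$. If $s_i(x)=-\alpha_ix$ with $\alpha_i>0$, take $a_{ij}=\alpha_i/d_i$ and $f_{ji}=g_{ij}/a_{ij}$ on the links into $i$. Otherwise take $a_{ij}=1$ and $f_{ji}=g_{ij}$ on these links, and

$$
f_{ii}(x)=x+\big(s_i(x)+d_ix\big)/a_{ii}.
$$

For large $a_{ii}$ we have $f_{ii}'>0$ on the relevant interval. Extend all constraints from their compact intervals to saturating functions. ∎

A *wave* is a smooth function $X:\mathbb T\to\mathbb R$ with exactly two critical points, both nondegenerate. By the Morse lemma, $X=c_0-c_1\cos\tau(t)$, where $c_1>0$ and $\tau$ is an orientation-preserving diffeomorphism of $\mathbb T$. A smooth function $R:\mathbb T\to\mathbb R$ *drives* $X$ if

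- (D1) $R(t)>R(s)$ whenever $X(t)=X(s)$ and $\dot X(t)>0>\dot X(s)$;
- (D2) $\dot R\,\ddot X>0$ at both critical points of $X$.

This relation is preserved by a common orientation-preserving change of time, by replacing $X$ with $\phi(X)$ where $\phi'>0$, and by changing the signs of both functions.

**Lemma 5.** *Let $X$ be a wave and let $R$ be smooth on $\mathbb T$.*

1. *There are smooth functions $\kappa,\chi$ on the range of $X$ with $R=\kappa(X)\dot X+\chi(X)$. Moreover, $R$ drives $X$ if and only if $\kappa>0$ on that range.*
2. *If $R$ drives $X$ and $U$ is smooth on $\mathbb T$, then $X+\varepsilon U$ is a wave driven by $R$ for all small $\varepsilon$.*

*Proof.* 1) Use $\tau$ as the coordinate on $\mathbb T$. Then $\dot X$ is $\sin\tau$ times a positive smooth function, and so is its odd part. The quotient of the odd parts of $R$ and $\dot X$ is therefore smooth and even. Subtracting this quotient times $\dot X$ from $R$ leaves an even function.

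By Whitney's theorem [13], a smooth even function of $\tau$ is a smooth function of $\tau^2$. Applied at $0$ and at $\pi$, this shows that smooth even functions on $\mathbb T$ are smooth functions of $\cos\tau$. This gives $\kappa$ and $\chi$.

For a pair $t,s$ as in (D1), we have $R(t)-R(s)=\kappa(X(t))\,(\dot X(t)-\dot X(s))$. At a critical point, $\dot R=\kappa(X)\ddot X$. The equivalence follows.

2) For small $\varepsilon$, the function $X_\varepsilon=X+\varepsilon U$ is a wave and (D2) persists. Suppose that (D1) fails for $\varepsilon_k\to0$ at pairs $(t_k,s_k)\to(t,s)$.

If $t\ne s$, then $X(t)=X(s)$ is not an extreme value of $X$. Hence $\dot X(t)>0>\dot X(s)$ and $R(t)\le R(s)$, contrary to (D1).

If $t=s$, this point is critical for $X$. On a fixed arc around it, $\dot R$ and $\ddot X_{\varepsilon_k}$ have the same constant sign for large $k$. There $R$ is a strictly increasing function of $\dot X_{\varepsilon_k}$. So $R(t_k)>R(s_k)$, again a contradiction. ∎

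The next lemma is the core of the construction.

**Lemma 6.** *Let $M(t)=-\cos t$. There are waves $A_1,\dots,A_4$, smooth functions $P,Q$ on $\mathbb T$, and smooth functions $h,\tilde h$ with positive derivatives on $[-1,1]$, such that*

$$
A_1+A_2+h(M)=0,\qquad A_3+A_4+\tilde h(M)=0, \tag{6}
$$

*$P$ drives $A_1$ and $A_2$, $Q$ drives $A_3$ and $A_4$, and $P+Q$ drives $M$.*

*Proof.* *(a) One half of the tree.* Let $\psi$ be smooth and $C^2$-close to the identity on $[-1,1]$, with $\psi(c)=c$ for $c\ge-1/2$ and $\psi(-1)\ne-1$. For $0<\delta<1$ put

$$
A_1=\psi(\cos s),\qquad A_2=\sin s,\qquad H=-A_1-A_2,
$$

$$
P=-\cos2s+\delta(\cos s-\sin s).
$$

Then $A_1$, $A_2$ and $H$ are waves. For $X=\cos s$ and for $X=\sin s$, the function $P$ equals $\delta\dot X$ plus a polynomial in $X$. So $P$ drives $A_1$ and $A_2$.

Choose the coordinate $\tau$ in which $H=c_0-c_1\cos\tau$, and in that coordinate put

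$$
\Delta(\tau)=P(\tau)-P(-\tau),\qquad 0\le\tau\le\pi .
$$

Thus $\Delta$ compares the values of $P$ when $H$ rises and falls through the same level. We claim that, for small $\delta$, there are $\tau_*\in(0,\pi)$ and $c>0$ with

$$
\Delta(\tau)\ge c\tau\ \text{ on }[0,\tau_*],\qquad \Delta(\tau_*)+\min_{[0,\pi]}\Delta>0. \tag{7}
$$

For $0\le s\le\pi/2$ we have $H=-\sqrt2\cos(s-\pi/4)$. So the minimum of $H$ is at $s=\pi/4$, and the times $s=\pi/4\pm\theta$ have equal levels for $0\le\theta\le\pi/4$. For this pair,

$$
\Delta=2\sin\theta\,\big(2\cos\theta-\sqrt2\,\delta\big).
$$

Let $\tau_*$ correspond to $\theta=\pi/4$. The first part of (7) follows, and $\Delta(\tau_*)=2-2\delta$.

For the second part, it suffices to show that $\min\Delta>-2$ when $\delta=0$. The value $-2$ would require a rising time of $H$ in $\{0,\pi\}$ and a falling time in $\{\pm\pi/2\}$ with equal levels. Among these times, only $s=\pi$ and $s=-\pi/2$ have the required directions. But $H=-\psi(-1)\neq1$ at $s=\pi$, while $H=1$ at $s=-\pi/2$. This proves (7). Fix such a $\delta>0$.

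*(b) A change of time.* Choose $\tau_1\in(0,\tau_*)$ with $\Delta+\min\Delta>0$ on $[\tau_1,\tau_*]$. Let $L=\max|\Delta'|$, and choose

$$
0<\omega<\min\{c\tau_1/L,\ \pi-\tau_*\}.
$$

Since $\tau_1<\tau_*<\pi-\omega$, there is an odd orientation-preserving diffeomorphism $\lambda$ of $\mathbb T$ with $\lambda(\pi/2)=\tau_*$ and

$$
\lambda(t)=\tau_1t,\qquad \lambda(\pi-t)=\pi-\omega t\qquad(0\le t\le1).
$$

Put $D(t)=\Delta(\lambda(t))+\Delta(\lambda(\pi-t))$. Because $\Delta(\pi)=0$, we have $D(t)\ge(c\tau_1-L\omega)t$ on $[0,1]$. On $[1,\pi/2]$ we have $\lambda(t)\in[\tau_1,\tau_*]$, so $D>0$ there. Since $D(\pi-t)=D(t)$,

$$
\inf_{0<t<\pi}\frac{D(t)}{\sin t}>0. \tag{8}
$$

From now on, regard $A_1,A_2,H,P$ as functions of $t$ through $\tau=\lambda(t)$. Then $P$ still drives $A_1$ and $A_2$. The function $H=c_0-c_1\cos\lambda(t)$ is even, so $H=h(M)$ with $h$ smooth. Its derivative $h'(M)=c_1\lambda'(t)\sin\lambda(t)/\sin t$ is positive, including at the endpoints.

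*(c) The other half.* Put

$$
Q(t)=-P(t+\pi),\quad A_3(t)=-A_1(t+\pi),\quad A_4(t)=-A_2(t+\pi),\quad \tilde h(m)=-h(-m).
$$

Then (6) holds, and $Q$ drives $A_3$ and $A_4$. For $R=P+Q$ and $0<t<\pi$ we have $R(t)-R(-t)=D(t)$. So the coefficient $\kappa$ of Lemma 5 for $R$ and $M$ is $D(t)/(2\sin t)$. By (8), $R$ drives $M$. ∎

### B. Proofs of Theorems 2 and 4

**Step 1: Topologies that are not trees.** Such a strongly connected topology has a simple directed cycle of length $m\ge3$. Indeed, a link without a reverse lies on such a cycle. If all links have reverses, the undirected graph itself contains a cycle.

Let $B$ be the adjacency matrix of this directed cycle plus a small positive multiple of the adjacency matrix of $\mathcal G$. Then $B$ has a nonreal eigenvalue $z$ close to $e^{2\pi\mathrm i/m}$. The system $\dot x=(B-(\operatorname{Re}z)I)x$ has a nonconstant periodic solution. Lemma 4 gives Theorem 2 in this case.

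For Remark 3, change the sign of the entry of $B$ on one link of the cycle, and on its reverse if present. There is now an eigenvalue $z$ close to $e^{\pi\mathrm i/m}$, so $\operatorname{Re}z>0$. With the weights of Lemma 4, the resulting linear system is a network without self-loops that satisfies Assumption 2.

**Step 2: A periodic solution on $\mathcal T$.** Take the functions of Lemma 6 and a small $\varepsilon>0$, and put

$$
X_1=A_1+\varepsilon(\dot P+P),\quad X_2=A_2,\quad X_3=A_3+\varepsilon(\dot Q+Q),\quad X_4=A_4,\quad X_5=M.
$$

Let $R_1=R_2=P$, $R_3=R_4=Q$ and $R_5=P+Q$. By Lemma 5, each $X_k$ is a wave and

$$
R_k=\kappa_k(X_k)\dot X_k+\chi_k(X_k),\qquad \kappa_k>0.
$$

Let $\phi_k$ be a primitive of $\kappa_k$, and let $\rho_k=\phi_k^{-1}$. Put $y_k^*=\phi_k(X_k)$ for $k\le5$, $y_6^*=P$ and $y_7^*=Q$. By the last display and (6), $y^*$ is a nonconstant $2\pi$-periodic solution of

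$$
\begin{aligned}
\dot y_k&=y_6-\chi_k(\rho_k(y_k)),&&k=1,2,\\
\dot y_k&=y_7-\chi_k(\rho_k(y_k)),&&k=3,4,\\
\dot y_5&=y_6+y_7-\chi_5(\rho_5(y_5)),\\
\dot y_6&=-y_6+\varepsilon^{-1}\big[\rho_1(y_1)+\rho_2(y_2)+h(\rho_5(y_5))\big],\\
\dot y_7&=-y_7+\varepsilon^{-1}\big[\rho_3(y_3)+\rho_4(y_4)+\tilde h(\rho_5(y_5))\big].
\end{aligned}
\tag{9}
$$

This is a system (2) on $\mathcal T$, and all its couplings have positive derivatives. Extend its functions smoothly to $\mathbb R$, and write it as $\dot y_k=G_k(y)=\sum_lG_{kl}(y_l)$.

**Step 3: Parameters that preserve periodicity.** The operator

$$
\mathcal Lz=\dot z-DG(y^*)z,\qquad \mathcal L:C^1(\mathbb T,\mathbb R^7)\to C^0(\mathbb T,\mathbb R^7),
$$

has a finite-dimensional kernel and a closed range of finite codimension. Call a vector field $\varphi(y_l)\mathbf e_k$, with $\varphi$ smooth, *admissible* if $l\sim k$ or $l=k\le5$. Let $\mathcal R$ be the span of the range of $\mathcal L$ and the admissible fields evaluated along $y^*$. It is closed, because it contains a closed subspace of finite codimension. We show that it is the whole space.

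For $k\le5$,

$$
\mathcal L\big(\varphi(y_k^*)\mathbf e_k\big)=\varphi'(y_k^*)\,\dot y_k^*\,\mathbf e_k-\sum_lG_{lk}'(y_k^*)\varphi(y_k^*)\,\mathbf e_l .
$$

Every nonzero term of the sum is admissible, so $\varphi'(y_k^*)\dot y_k^*\mathbf e_k\in\mathcal R$. Since $y_k^*$ is a wave, Lemma 5 gives $U\mathbf e_k\in\mathcal R$ for every smooth $U$ on $\mathbb T$.

Next, $\mathcal L(U\mathbf e_1)$ equals $-G_{61}'(y_1^*)U\mathbf e_6$ plus a smooth multiple of $\mathbf e_1$. As $G_{61}'(y_1^*)>0$, all smooth multiples of $\mathbf e_6$ lie in $\mathcal R$. The same argument with $\mathbf e_3$ treats $\mathbf e_7$. So $\mathcal R$ is dense, and hence is the whole space.

Finitely many admissible fields therefore span a complement of the range of $\mathcal L$. Add them to $G$ with a coefficient vector $\mu$. We obtain a smooth family $G_k(y,\mu)=\sum_lG_{kl}(y_l,\mu)$ such that the derivative of

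$$
(y,\mu)\mapsto\dot y-G(y,\mu)
$$

at $(y^*,0)$ is surjective, with finite-dimensional kernel. The terms $G_{66}=-y_6$ and $G_{77}=-y_7$ do not depend on $\mu$.

**Step 4: All remaining trees.** Let $p$ and $q$ be nonadjacent vertices of degree at least three, and let $C_5$ be the middle component. Choose two other components $C_1,C_2$ of $\mathcal G-\{p,q\}$ adjacent to $p$, and two other components $C_3,C_4$ adjacent to $q$. For Theorem 4, use the components in its statement. Let $C_6$ consist of $p$ and the remaining components adjacent to it, and define $C_7$ likewise for $q$. These seven connected clusters partition $\mathbf N$, and contracting them gives $\mathcal T$.

Put $n_k=|C_k|$. If $n_k\ge2$, choose adjacent vertices $i_k,j_k\in C_k$. Otherwise let $i_k=j_k$ be the only vertex of $C_k$. For $i\in C_k$, define

$$
\Psi_i(x,\mu)=-x_i+n_k\sum_{l\ne k}\ \sum_{j\in C_l,\ j\sim i}G_{kl}(x_j,\mu)
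+n_k\mathbf 1_{\{i=i_k\}}\big[G_{kk}(x_{j_k},\mu)+x_{j_k}\big].
$$

Let $\Lambda$ be the unweighted Laplacian of the edges inside the clusters. For $\nu>0$, consider

$$
\dot x=-\nu^{-1}\Lambda x+\Psi(x,\mu). \tag{10}
$$

Let $\Pi:\mathbb R^n\to\mathbb R^7$ take cluster averages, and let $\iota y$ be the vector equal to $y_k$ on $C_k$. Adjacent clusters are joined by exactly one edge, so $\Pi\Psi(\iota y,\mu)=G(y,\mu)$. Also $\Pi\Lambda=0$ and $\Lambda\iota=0$, and $\Lambda$ is positive definite on $\ker\Pi$. On $C^0(\mathbb T,\ker\Pi)$, put

$$
(K_\nu v)(t)=\int_0^\infty e^{-s\Lambda/\nu}v(t-s)\,ds,\qquad K_0=0.
$$

Then $\|K_\nu\|=O(\nu)$, and $K_\nu$ is norm-continuous for $\nu\ge0$. The function $x=\iota y+w$ is a $2\pi$-periodic solution of (10) whenever

$$
\dot y-\Pi\Psi(\iota y+w,\mu)=0,\qquad w-K_\nu(I-\iota\Pi)\Psi(\iota y+w,\mu)=0, \tag{11}
$$

with $y\in C^1(\mathbb T,\mathbb R^7)$ and $w\in C^0(\mathbb T,\ker\Pi)$.

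The left sides of (11), and their derivatives in $(y,\mu,w)$, are jointly continuous in $(y,\mu,w,\nu)$. At $\nu=0$, the point $(y^*,0,0)$ is a solution. The derivative there is block triangular, and its diagonal blocks are the surjection of Step 3 and the identity. Apply the implicit function theorem on a complement of its finite-dimensional kernel. For all small $\nu>0$, this gives solutions of (11) that tend to $(y^*,0,0)$ as $\nu\to0$. The corresponding solutions of (10) are periodic and nonconstant.

System (10) has the form (2) on $\mathcal G$. For small $\nu$, all its couplings have positive derivatives on a compact box containing the orbit. Between clusters, this follows from (9) by continuity. Inside clusters, the derivatives are $\nu^{-1}+O(1)$. Lemma 4 now proves Theorem 2.

Finally, the self-term of agent $i$ in (10) is a negative multiple of $x_i$, unless $\{i\}$ is one of $C_1,\dots,C_5$. The hypothesis of Theorem 4 excludes this exception, so Lemma 4 needs no self-loops. This proves Theorem 4. ∎
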